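# Beyond Pair-Pruning Join Trees: A Dichotomy for Linear First-Order Rewritings in Consistent Query Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent query answering asks for the tuples that a query returns on every repair of a database that violates its primary keys. A pair-pruning join tree is known to suffice for an acyclic Boolean query to have a linear-time first-order rewriting. We give a necessary and sufficient condition for all self-join-free conjunctive queries, whether cyclic or acyclic, Boolean or not. Rewritings are taken to be relational algebra plans with binary joins and semijoins that compare values by $=$ and $\neq$.

The condition can be tested in polynomial time. If it holds, some rewriting runs in time linear in the size of the database plus the number of consistent answers. If it fails, every rewriting has intermediate results of superlinear worst-case size, and of quadratic size if the query is Boolean. These lower bounds need no complexity assumption. For Boolean queries that fail only the hypergraph acyclicity part of the condition, a superlinear bound holds even for plans with counting, arithmetic and multiway joins.

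## 1 Introduction

A database that violates its primary keys can be *repaired* by keeping one tuple for each key value. Data cleaning commits to one repair. *Consistent query answering* (CQA) [2] returns the *consistent answers*, which are the tuples that belong to the query result in every repair. Although there can be exponentially many repairs, these answers can often be computed by a *first-order rewriting*: an ordinary query that is run once on the inconsistent data.

On the theoretical side, Koutris and Wijsen [16] determined which self-join-free conjunctive queries have such a rewriting. They are the queries with an acyclic attack graph. This criterion says nothing about how expensive the rewriting is.

On the systems side, Fan, Koutris, Ouyang and Wijsen [8] obtained rewritings with a linear-time guarantee. Their system LinCQA handles acyclic queries that have a *pair-pruning join tree* (PPJT). Write $N$ for the size of the database, $\mathsf{OUT}_c$ for the set of consistent answers, and $\mathsf{OUT}_p$ for the set of answers on the unrepaired database. Table 1 lists the guarantees.

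| Work | Self-join-free queries covered | Guarantee | Converse |
|---|---|---|---|
| [16] | acyclic attack graph | a rewriting exists | yes |
| [8] | acyclic, with a PPJT | $O(N)$ if Boolean, $O(N+\lvert\mathsf{OUT}_c\rvert)$ if full, otherwise $O(N\cdot\lvert\mathsf{OUT}_p\rvert)$ | no |
| This paper | prunable (Definition 4.1) | $O(N+\lvert\mathsf{OUT}_c\rvert)$ | yes, for plans |

*Table 1: Guarantees for consistent query answering.*

Three gaps remain. A PPJT is only a sufficient condition, so its absence does not tell an optimizer whether a linear rewriting exists. It is undefined for cyclic queries. Both of these issues are raised in the conclusion of [8]. Finally, for queries with a projection the guarantee is a product, and it depends on the possible answers instead of the consistent ones.

**Contributions.** We close these gaps for first-order rewritings of self-join-free conjunctive queries.

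*A criterion and an algorithm.* We define the *robust closure* of a set of variables. It keeps the consequences of the keys that survive the loss of any single key. This leads to the class of *prunable* queries, each of which has a rewriting that runs in time $O(N+|\mathsf{OUT}_c|)$ (Section 4). The class contains cyclic queries, as well as acyclic queries without a PPJT.

*Matching lower bounds.* No other query has a linear rewriting in relational algebra with binary joins and semijoins over $=$ and $\neq$. Every such plan has worst-case intermediate results of size $\Omega((N+|\mathsf{OUT}_c|)^{3/2})$, and of size $\Omega(N^2)$ for Boolean queries (Section 5). The bounds are unconditional.

*The role of counting.* Among first-order rewritable Boolean queries, there are exactly two obstacles to a linear rewriting. One is a hidden relational division. The other is a cycle that the robust closure does not remove. When only the second is present, aggregation and multiway joins do not give a linear plan either (Section 5.2).

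Counting can sometimes overcome the first obstacle, as an example in [8] shows. Our dichotomy therefore classifies first-order rewritings. It does not classify arbitrary linear-time algorithms.

## 2 Related Work

CQA was introduced by Arenas, Bertossi and Chomicki [2]. Fuxman and Miller [10] found a large rewritable class under primary keys. Koutris and Wijsen [16, 17] classified all self-join-free queries, and Figueira et al. [9] gave a simple algorithm for the tractable ones. LinCQA [8] is the closest earlier work, and Rules 2 and 3 below adapt its pruning rules. Hannula [12] recently studied combined complexity under unary keys. The idea of materializing dependencies that hold on the relevant part of an inconsistent database appears as *saturation* in [17] and [12]. Our stable sets are close to the ∀embeddings of [1].

On consistent data, linear-time evaluation rests on acyclicity and free-connexity [3, 4, 19]. Carmeli and Kröll [6] extended atoms along functional dependencies. Deeds et al. [7] recently proved the matching converse for combinatorial algorithms, assuming the combinatorial $k$-clique conjecture. That extension is not valid when keys are violated, and the robust closure takes its place.

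Leinders and Van den Bussche [18] proved that a relational algebra expression is either linear or quadratic, and that division is quadratic. We use their idea of duplicating values. Their linear expressions can be written with equality semijoins alone. Our plans may also use inequality semijoins, which LinCQA needs, and this makes many-to-one joins linear as well.

Our product instances follow the coloring construction of [11]. The connected sets that carry their coordinates generalize those of [7]. Section 5.2 uses the gadgets of Cai, Fürer and Immerman [5] and a bijection argument in the style of Hella [13].

## 3 Background

**Databases and repairs.** A database $\mathbf{db}$ is a finite set of $N$ facts. A *block* is a maximal set of facts of one relation that agree on the primary key. A *repair* contains exactly one fact of each block.

**Conjunctive queries.** Throughout, $q$ is a fixed self-join-free conjunctive query with variables $V$ and free variables $U$. Atoms may contain constants and repeated variables, and key positions are underlined. For an atom $F$, the sets $\mathsf{key}(F)\subseteq\mathsf{vars}(F)$ contain its key variables and all its variables.

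An *embedding* is a valuation $\theta$ of $V$ with $\theta(F)\in\mathbf{db}$ for every atom $F$. Its restriction $\theta[U]$ is a *possible answer*. A valuation of $U$ is a *consistent answer* if it extends to an embedding into each repair.

Two variables are *adjacent* if they occur in a common atom. Connected sets and components refer to this relation. A set of variables *meets* an atom if it contains one of its variables, and *misses* it otherwise.

**Attack graphs.** Let $K(X)$ be the closure of $X\subseteq V$ under the dependencies $\mathsf{key}(G)\to\mathsf{vars}(G)$ of all atoms $G$. Let $K_F(X)$ be the closure under those with $G\neq F$. Put $F^+=K_F(\mathsf{key}(F)\cup U)$.

The *region* $A_F$ is the union of the components of $V\setminus F^+$ that meet $F$. The *border* $\partial F$ consists of the variables outside $A_F$ that occur in $F$ or are adjacent to a variable of $A_F$. Thus $\mathsf{key}(F)\subseteq\partial F\subseteq F^+$.

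The atom $F$ *attacks* $G\ne F$ if $A_F$ meets $G$. This is the usual attack graph, with free variables treated as constants. The consistent answers are first-order definable if and only if it is acyclic [16].

**Acyclic hypergraphs.** A hypergraph $\mathcal E$ is *acyclic* if it has a join tree. Its *primal graph* joins two vertices if they lie in a common edge. We use three standard facts.

- **(H1)** If $\mathcal E$ is cyclic, its primal graph has a chordless cycle of length at least four, or a clique that lies in no edge [4].
- **(H2)** If $\mathcal E$ is acyclic, a fixed sequence of semijoins, the *full reducer*, deletes all tuples that take no part in the join. If $\mathcal E\cup\{Z\}$ is also acyclic, the projection of the join on $Z$ is computed by semijoins, projections and binary joins in time linear in input plus output. It can also be enumerated with constant delay after linear preprocessing [3, 19].
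- **(H3)** If $\mathcal E$ is acyclic and $\mathcal E\cup\{Z\}$ is not, the primal graph of $\mathcal E$ has a chordless path on at least three vertices whose ends are its only vertices in $Z$ [3].

**Plans.** A *plan* is a finite sequence of steps, each defining a relation. A step is a relation of $\mathbf{db}$, a finite constant relation, or a selection, projection, union, difference, binary join or semijoin of earlier steps. Conditions are Boolean combinations of equalities between columns and constants.

The *cost* of a plan on $\mathbf{db}$ is the largest size of a step. A plan is a *rewriting* of $q$ if its last step equals $\mathsf{OUT}_c$ on every database. It is *linear* if its cost is $O(N+|\mathsf{OUT}_c|)$.

Plans express all domain-independent first-order queries. The Boolean rewritings of LinCQA are linear plans, since their test for disagreement within a block is a semijoin with $\neq$. Running times refer to the RAM model with constant-time lookups, as in [8].

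## 4 A Linear-Time Rewriting

Consider a query that asks for the nations in which some customer buys from a domestic supplier:
$$q^{\mathsf{ex}}(n)\ \text{:-}\ \mathsf{Item}(\underline{l},o,s),\ \mathsf{Orders}(\underline{o},c),\ \mathsf{Customer}(\underline{c},n),\ \mathsf{Supplier}(\underline{s},n).$$
The query is cyclic, so it has no PPJT. However, an order helps to produce a consistent answer only if all its candidate customers belong to one nation. We can therefore attach $n$ to $\mathsf{Orders}$, and then to $\mathsf{Item}$, without enlarging either table. The result is acyclic.

We cannot attach $c$ to $\mathsf{Item}$ in this way, because an order with two candidate customers can still be useful. Section 4.1 captures the difference between $n$ and $c$, and Section 4.2 gives the rewriting.

### 4.1 Prunable Queries

The *robust closure* of $X\subseteq V$ is
$$\mathrm{cl}(X)=K(X)\ \cap\ \bigcap_{F} K_F(X\cup U).$$
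As an intersection of closure operators, $\mathrm{cl}$ is a closure operator. We call $X$ *closed* if $\mathrm{cl}(X)=X$. Let $\mathcal E(q)$ be the hypergraph with the edges $\mathrm{cl}(\mathsf{vars}(F))$.

**Definition 4.1.** The query $q$ is *prunable* if

- **(P1)** its attack graph is acyclic;
- **(P2)** $\partial F\subseteq\mathrm{cl}(\mathsf{key}(F))$ for every atom $F$;
- **(P3)** $\mathcal E(q)$ is acyclic; and
- **(P4)** $\mathcal E(q)\cup\{\mathrm{cl}(U)\}$ is acyclic.

For Boolean queries, (P4) follows from (P3), since $\mathrm{cl}(\emptyset)$ lies in every edge. All four conditions can be tested in time polynomial in the size of $q$, with no search over join trees.

**Which queries are prunable?** For $q^{\mathsf{ex}}$, each border consists of the key and $n$, and (P2) holds. The edges of $\mathcal E(q^{\mathsf{ex}})$ are $\{l,o,s,n\}$, $\{o,c,n\}$, $\{c,n\}$ and $\{s,n\}$. The query is prunable.

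The Boolean query $R(\underline{x,w},y),S(\underline{y,w},z),T(\underline{w},z)$ is shown in [8] to have no PPJT. It is prunable too. Here $\partial R=\{x,w,z\}=\mathrm{cl}(\{x,w\})$, and $\mathrm{cl}(\mathsf{vars}(R))$ contains every variable.

Six of the seven synthetic benchmark queries of [8] are prunable. The exception is
$$q_6(z)\ \text{:-}\ R_1(\underline{x},y,z),\ R_6(\underline{t},y,w),\ R_9(\underline{x},y,d).$$
It violates (P2), because $z\in\partial R_6$ and $z\notin K(\{t\})$.

**Main Result.**

**Theorem 4.2.** *A self-join-free conjunctive query $q$ has a linear rewriting if and only if it is prunable. More precisely:*

1. *If $q$ is prunable, it has a linear rewriting that can be evaluated in time $O(N+|\mathsf{OUT}_c|)$. Its consistent answers can be enumerated with constant delay after $O(N)$ preprocessing.*
2. *If (P1) fails, $q$ has no rewriting.*
3. *If (P2) or (P3) fails, every rewriting has cost $\Omega((N+|\mathsf{OUT}_c|)^2)$ on an infinite family of databases.*
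4. *If only (P4) fails, every rewriting has cost $\Omega((N+|\mathsf{OUT}_c|)^{3/2})$ on an infinite family of databases.*

Part 2 is due to [16]. The exponent in part 4 cannot be raised in general. For $q(x,z)\ \text{:-}\ R(\underline{x,y}),S(\underline{y,z})$, the join has at most $N\sqrt{|\mathsf{OUT}_c|}$ tuples.

### 4.2 The Rewriting Rules

Let $q$ be prunable. For each atom $F$ we maintain a set of variables $B_F$ and a relation $R_F$ over $B_F$. Initially $B_F=\mathsf{vars}(F)$, and $R_F$ holds the valuations $\tau$ with $\tau(F)\in\mathbf{db}$. We say that $\tau\in R_F$ *extends* the fact $\tau(F)$.

The first rule widens the relations. The difficulty is that a dependency $X\to v$ with $v\in\mathrm{cl}(X)$ holds only among the useful tuples, and these are not yet known. We therefore read it off a set of tuples that are all useful as soon as one particular block is.

An atom $G$ is *anchored at* $G_0$ if there is a chain $G_0,\dots,G_m=G$, with $m\ge0$, such that
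$$\mathsf{key}(G_0)\subseteq B_{G_i}\ \ (i\le m)\qquad\text{and}\qquad \mathsf{key}(G_{i+1})\subseteq B_{G_i}\ \ (i<m).$$
In that case we call $X\to v$ a *local dependency* whenever $\mathsf{key}(G_0)\subseteq X\subseteq B_G$ and $v\in B_G\cap\mathrm{cl}(X)$.

**Rule 1 (Extension).** While there are a local dependency $X\to v$ and an atom $H$ with $X\subseteq B_H$ and $v\notin B_H$:

1. Put $S_0=R_{G_0}$. Let $S_{i+1}$ be the semijoin of $R_{G_{i+1}}$ with $S_i$ on $\mathsf{key}(G_0)\cup\mathsf{key}(G_{i+1})$.
2. Project $S_m$ on $X\cup\{v\}$. Discard every $X$-value that occurs with two values of $v$, and call the result $L$.
3. Replace $R_H$ by $R_H\bowtie L$, and add $v$ to $B_H$.

**Proposition 4.3.** *Under (P1) and (P2), Rule 1 ends with $B_F=\mathrm{cl}(\mathsf{vars}(F))$ for every $F$.*

The proof is in Appendix A.2. By (P3), the relations now have a full reducer.

**Rule 2 (Self-pruning).** For every $F$, delete from $R_F$ each tuple that agrees with another on $\mathsf{key}(F)$ but not on $\mathrm{cl}(\mathsf{key}(F))$.

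**Rule 3 (Block pruning).** Visit the atoms so that each comes after all atoms that it attacks. At $F$, run the full reducer. Then delete each $\tau\in R_F$ such that some fact in the block of $\tau(F)$ has no extension in $R_F$.

**Rule 4 (Exit).** Use (H2) to compute the projection on $\mathrm{cl}(U)$ of the join of all $R_F$. Return its projection on $U$.

**Runtime Analysis.** The sequence of steps depends only on $q$. The join in Rule 1 is many-to-one, so every fact has at most one extension. The tests for disagreement are semijoins with $\neq$, and they are evaluated by grouping. Rules 1–3 therefore have cost and running time $O(N)$. We will show that the last projection of Rule 4 is injective, so that this rule takes time $O(N+|\mathsf{OUT}_c|)$.

**Sketch of Correctness.** Call a set $\Omega$ of embeddings *stable at $F$* if it has the following property:

> For every $\theta\in\Omega$ and every fact $f$ in the block of $\theta(F)$, some $\theta'\in\Omega$ has $\theta'(F)=f$ and agrees with $\theta$ outside $A_F$.

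Call $\Omega$ *stable* if it is stable at every atom. A stable set yields only consistent answers, and some stable set yields all of them. The rules never delete a member of a stable set, and the join that remains after Rule 3 is itself stable. The full proof is in Appendices A.3 and A.4.

## 5 Lower Bounds

### 5.1 First-Order Plans

An atom $F$ is a *source* of $D\subseteq V$ if $D$ meets $F$ but is disjoint from $\mathsf{key}(F)$. A *switch* is a nonempty connected set of variables that either has no source, or has exactly one source and no free variable. Informally, the variables of a switch can change value together without destroying consistent answers.

Fix a set $\mathcal D$ of switches. A set $C\subseteq V$ is *$\mathcal D$-closed* if $V\setminus C$ is a union of members of $\mathcal D$. Let $\langle X\rangle$ be the least $\mathcal D$-closed superset of $X$, and put $e_F=\langle\mathsf{vars}(F)\rangle$. A $\mathcal D$-closed set is *guarded* if it lies in some $e_F$.

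In this section, different variables take their values from disjoint domains. These domains avoid the constants of the query and of the plan. Let $\mathrm{agr}(\tau,\tau')$ be the set of variables on which $\tau$ and $\tau'$ are both defined and equal.

**Definition 5.1.** A *homogeneous family* $\mathcal H$ assigns to each atom $F$ a nonempty finite set $\mathcal H_F$ of valuations of $e_F$, such that for all atoms $F,G$ and all $\tau\in \mathcal H_F$,
$$\{\mathrm{agr}(\tau,\tau'):\tau'\in \mathcal H_G\}=\{C\subseteq e_F\cap e_G: C\text{ is }\mathcal D\text{-closed}\}.$$
Its database consists of the facts $\tau(F)$ with $\tau\in\mathcal H_F$.

A *pattern* is a tuple $\alpha$ of constants of the query or plan and of variables from a single $e_F$. It denotes the set $\mathcal H[\alpha]=\{\tau(\alpha):\tau\in\mathcal H_F\}$. By homogeneity, this set does not depend on the choice of $F$. Different patterns denote disjoint nonempty sets.

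A step of a plan is *uniform* if there is one set $P$ of patterns such that the step evaluates to $\bigcup_{\alpha\in P}\mathcal H[\alpha]$ on every homogeneous family. Let $p(C)$ be the number of components of $V\setminus C$ that contain a free variable.

**Lemma 5.2.** *Suppose that a plan has a step that is not uniform.*

1. *If $p(C)\le1$ for all guarded $C$, then its cost is $\Omega((N+|\mathsf{OUT}_c|)^2)$ on an infinite family of databases.*
2. *If $p(C)\le2$ for all guarded $C$, and $p(C)\le1$ for all guarded $C\subseteq\langle U\rangle$, then the same holds with exponent $3/2$.*

The lemma is proved in Appendix A.5. For each query that satisfies (P1) but is not prunable, Appendix A.6 finds a set $\mathcal D$ to which the lemma applies and for which the consistent answers are not uniform. This gives parts 3 and 4 of Theorem 4.2.

### 5.2 Extension to Plans with Aggregation

An *extended plan* may also have numeric columns, as in the aggregate algebra of [14]. Database values are not numeric and are still compared only for equality. In addition to the earlier operations, a step may:

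- append any function of the numeric columns of a tuple;
- group by some columns, and return for each group any function of the multiset of numeric parts of its tuples (for example, `COUNT`); or
- join any number of relations at once, at the cost of the output only.

Conditions may use arbitrary predicates on numbers.

**Theorem 5.3.** *Let $q$ be a Boolean self-join-free query with $k$ atoms that satisfies (P1) and (P2) but not (P3). Every extended plan that computes its consistent answer has cost $\Omega(N^{1+1/(k-1)})$ on an infinite family of databases.*

The proof is in Appendix A.7. There is no such theorem for (P2). For a constant $c$, the query $R(\underline c,x),S(\underline c,y),T(\underline{x,y})$ violates (P2), yet [8] solves it in linear time by comparing cardinalities. Theorem 4.2 shows that no first-order plan can match that algorithm.

## 6 Conclusion

We have shown that a self-join-free conjunctive query has a linear first-order rewriting exactly when it is prunable. An optimizer can test this in polynomial time. It then obtains either a plan that is linear in input plus output, or a guarantee that no such plan exists.

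Two questions remain. The first is to determine which violations of (P2) can be overcome by counting. The second is to find the corresponding criterion for recursive rewritings, where the attack graph may have cycles.

## A Missing Proofs

### A.1 Switches and Regions

Three observations will be used throughout.

- A set $Z$ is closed under the dependency of $G$ exactly when $G$ is not a source of $V\setminus Z$.
- A source of a component of $V\setminus Z$ is a source of $V\setminus Z$, since its key variables are adjacent to that component.
- A connected set that intersects $A_F$ but not $\partial F$ lies inside $A_F$.

**Lemma A.1.**

*(a) Every component of $A_F$ is a switch with source $F$. Every switch with source $F$ lies in $A_F$.*

*(b) A variable $v$ is outside $\mathrm{cl}(X)$ if and only if some switch contains $v$ and is disjoint from $X$.*

*Proof.* (a) A component of $V\setminus F^+$ has no free variable and no source other than $F$. If it meets $F$, then $F$ is a source. Conversely, let $D$ be a switch with source $F$. Then $V\setminus D$ is $K_F$-closed and contains $\mathsf{key}(F)\cup U$, so it contains $F^+$. As $D$ is connected and meets $F$, it lies in $A_F$.

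(b) If $v$ is outside $K(X)$ or some $K_F(X\cup U)$, its component in the complement of that set is a switch. Conversely, the complement of a switch disjoint from $X$ contains $K(X)$ if the switch has no source. It contains $K_F(X\cup U)$ if the source is $F$. ∎

In particular, if $A_F$ is disjoint from $X$, then it is disjoint from $\mathrm{cl}(X)$.

Until the end of Appendix A.4 we assume (P1) and (P2). Write $G\preceq F$ if $G=F$ or $F$ attacks $G$.

**Lemma A.2.**

*(a) If $G\not\preceq F$, then $A_F$ is disjoint from $\mathrm{cl}(\mathsf{vars}(G))$, and hence from $\partial G$. If also $F\not\preceq G$, then $A_F\cap A_G=\emptyset$.*

*(b) If $G\preceq F$, then $A_G\subseteq A_F$ and $\mathsf{vars}(G)\cup\partial G\subseteq A_F\cup\partial F$. Hence $\preceq$ is a partial order.*

*(c) Suppose that $\partial F\subseteq X$ for every source $F$ of $V\setminus X$. Then all components of $V\setminus X$ are switches, and $X$ is closed. Every closed set satisfies this hypothesis.*

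*(d) If $G\preceq F$, then $\mathrm{cl}(\mathsf{vars}(G))\subseteq A_F\cup\mathrm{cl}(\mathsf{key}(F))$.*

*Proof.* (a) The first claim follows from Lemma A.1 and (P2). A component of $A_F$ that intersects $A_G$ therefore lies inside $A_G$. That component meets $F$, so $G$ attacks $F$.

(b) Let $F$ attack $G$. Then $\mathsf{vars}(G)\subseteq A_F\cup\partial F$. By (P1) and (a), each component of $A_G$ is disjoint from $\partial F$. It meets $G$, so it intersects $A_F$ and lies inside it. The claim about $\partial G$ follows.

(c) Let $D$ be a component with a source $F$. It meets $F$ and is disjoint from $\partial F$, so $D\subseteq A_F$. Thus $D$ has no free variable, and two sources of $D$ would attack each other. So every component is a switch, and $X$ is closed by Lemma A.1(b). The last claim is immediate from (P2).

(d) The set $X=A_F\cup\mathrm{cl}(\mathsf{key}(F))$ contains $\mathsf{vars}(G)$, and we check that it is closed. Let $\mathsf{key}(H)\subseteq X$. If $\mathsf{key}(H)$ intersects $A_F$, then $\partial H\subseteq X$ by (b). Otherwise $\mathsf{key}(H)\subseteq\mathrm{cl}(\mathsf{key}(F))$, and $\partial H\subseteq X$ by (P2). Now apply (c). ∎

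Let $X^G$ be the closure of $X$ under the dependencies of the atoms $H\preceq G$.

**Lemma A.3.** *Let $\mathcal G$ be a set of atoms with $X^G\subseteq X\cup A_G$ for all $G\in\mathcal G$. Put $Y=X\cup\bigcup_{G\in\mathcal G}X^G$. Then every source $H$ of $V\setminus Y$ has $\mathsf{key}(H)\subseteq X$ and $H\notin\mathcal G$.*

*Proof.* The maximal members of $\mathcal G$ already give the union $Y$. Let $H$ be a source, so that $\mathsf{key}(H)\subseteq Y$ and $\mathsf{vars}(H)\not\subseteq Y$.

Suppose that $H\preceq G$ for a maximal $G\in\mathcal G$. Then $\mathsf{key}(H)\subseteq A_G\cup\partial G$, which is disjoint from the regions of the other maximal members by Lemma A.2(a). Hence $\mathsf{key}(H)\subseteq X^G$ and $\mathsf{vars}(H)\subseteq Y$, a contradiction.

So $H$ is below no member of $\mathcal G$. All their regions therefore miss $H$, which gives $\mathsf{key}(H)\subseteq X$. ∎

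We will twice need to show that a closure operator equals $\mathrm{cl}$. Let $\Gamma$ be a closure operator with $\Gamma(X)\subseteq\mathrm{cl}(X)$ for all $X$, and write $\Gamma_F=\Gamma(\mathsf{key}(F))$. We say that:

- $F$ is *deficient* if $\partial F\not\subseteq\Gamma_F$;
- $F$ is *critical* if it is deficient and $\Gamma_F$ is inclusion-minimal among deficient atoms;
- $F$ *leaks* if $(\Gamma_F)^F\not\subseteq\Gamma_F\cup A_F$.

**Lemma A.4.** *If $F$ is deficient, then some critical atom $G$ with $\Gamma_G\subseteq\Gamma_F$ leaks. If no atom is deficient, then $\Gamma=\mathrm{cl}$.*

*Proof.* For the first claim we may assume that $F$ is critical. Put $X=\Gamma_F$, and let $\mathcal G$ be the set of deficient atoms with key in $X$. Each $G\in\mathcal G$ is critical and has $\Gamma_G=X$.

Suppose that none of them leaks, and take $Y$ from Lemma A.3. Every source $H$ of $V\setminus Y$ has its key in $X$ and is not deficient, so $\partial H\subseteq X$. By Lemma A.2(c), $Y$ is closed. Hence $\partial F\subseteq\mathrm{cl}(X)\subseteq Y$. But for $G\in\mathcal G$, the region $A_G$ is disjoint from $\mathrm{cl}(\mathsf{key}(G))=\mathrm{cl}(X)$. So $\partial F\subseteq X$, a contradiction.

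If no atom is deficient, every set $\Gamma(X)$ satisfies the hypothesis of Lemma A.2(c). It is therefore closed and contains $\mathrm{cl}(X)$. ∎

### A.2 Proof of Proposition 4.3

Let $\Gamma$ be closure under the local dependencies that exist when Rule 1 ends. Then $\Gamma(X)\subseteq\mathrm{cl}(X)$. Each $B_F$ is $\Gamma$-closed and lies between $\mathsf{vars}(F)$ and $\mathrm{cl}(\mathsf{vars}(F))$. By Lemma A.4, it suffices to show that no critical atom leaks.

Suppose otherwise, and let $G_0$ be $\preceq$-minimal among the critical atoms that leak. Let $G$ be $\preceq$-minimal among the leaking atoms that are anchored at $G_0$ and satisfy $G\preceq G_0$. The atom $G_0$ is one of these. Put $B=B_G$. We will find a smaller such atom.

*Step 1: finding a deficient atom below $G$.* Since $G$ is anchored at itself, Lemma A.2(d) gives
$$B\setminus A_G\subseteq B\cap\mathrm{cl}(\mathsf{key}(G))\subseteq\Gamma_G\subseteq B.$$
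Let $\mathcal G$ be the set of atoms attacked by $G$ whose key lies in $B$.

Suppose that $B^H\subseteq B\cup A_H$ for all $H\in\mathcal G$. Lemma A.3 then gives a set $Y$ with $B\subseteq Y\subseteq\Gamma_G\cup A_G$ such that no atom attacked by $G$ is a source of $V\setminus Y$. The atom $G$ is not a source either, since $\mathsf{vars}(G)\subseteq B$. So $(\Gamma_G)^G\subseteq Y$, contradicting that $G$ leaks.

Hence there are $H\in\mathcal G$ and $w\in B^H\setminus(B\cup A_H)$. The atoms below $H$ use only variables of $A_H\cup\partial H$, and $A_H\cap B=\emptyset$ by Lemma A.2(a). Therefore
$$w\in\partial H\quad\text{and}\quad w\in(B\cap\partial H)^H.$$
Since $\Gamma_H\subseteq B$, the atom $H$ is deficient.

*Step 2: $H$ is anchored at $G_0$.* By Lemma A.4, some critical atom $G'$ with $\Gamma_{G'}\subseteq\Gamma_H\subseteq B$ leaks. By the choice of $G_0$, the region $A_{G_0}$ is disjoint from $\mathsf{key}(G')$. Lemma A.2(d) and the anchoring of $G$ at $G_0$ now give
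$$\mathsf{key}(G')\subseteq B\cap\mathrm{cl}(\mathsf{key}(G_0))\subseteq\Gamma_{G_0}.$$
As $G_0$ is critical, $\Gamma_{G'}=\Gamma_{G_0}$. Thus $\mathsf{key}(G_0)\subseteq\Gamma_H\subseteq B_H$. Together with $\mathsf{key}(H)\subseteq B$, this extends the chain from $G$ to $H$.

*Step 3: $H$ leaks.* We have $\mathsf{key}(G_0)\subseteq\Gamma_H\subseteq B$. The local dependencies in $B$ with left side $\Gamma_H$ give $B\cap\mathrm{cl}(\Gamma_H)\subseteq\Gamma_H$. By (P2), $B\cap\partial H\subseteq\Gamma_H$. So $w\in(\Gamma_H)^H$, while $w\notin\Gamma_H\cup A_H$.

This contradicts the choice of $G$. ∎

### A.3 Stable Sets

**Lemma A.5.**

*(a) If $\Omega$ is stable and $\theta\in\Omega$, then $\theta[U]$ is a consistent answer. This part needs only (P1).*

*(b) Some stable set projects onto $\mathsf{OUT}_c$.*

*(c) Two members of a stable set that agree on $X$ agree on $\mathrm{cl}(X)$.*

*Proof.* (a) Fix a repair and visit the atoms with attackers first. At $F$, use stability to move the current embedding to the fact that the repair keeps in its $F$-block. This changes only variables in $A_F$, so it affects neither $U$ nor an earlier atom. The final embedding lies in the repair.

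(b) For each consistent answer $c$, choose an inclusion-minimal set $\Omega_c$ of embeddings extending $c$ such that every repair contains the image of one of them. Let $\Omega_0$ be the union of these sets.

Let $\theta\in\Omega_c$, and let $f\neq\theta(F)$ be in the block of $\theta(F)$. By minimality, some repair $\mathbf r$ contains the image of $\theta$ and of no other member of $\Omega_c$. Replace $\theta(F)$ by $f$. The new repair contains the image of some $\theta'\in\Omega_c$, and necessarily $\theta'(F)=f$. The two embeddings agree on $\mathsf{key}(F)\cup U$, and both map all other atoms into the consistent set $\mathbf r$. Hence they agree on $F^+\supseteq\partial F$.

Now let $\Omega$ consist of the embeddings that, for each atom $G$, agree with some member of $\Omega_0$ on $\mathsf{vars}(G)\cup\partial G$. Then $\Omega\supseteq\Omega_0$. Given $\theta\in\Omega$ and $f$ in the block of $\theta(F)$, the previous paragraph provides $\theta'\in\Omega_0$ that has $\theta'(F)=f$ and agrees with $\theta$ on $\partial F$.

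Let $\theta''$ equal $\theta'$ on $A_F$ and $\theta$ elsewhere. By Lemma A.2(a,b), on $\mathsf{vars}(G)\cup\partial G$ it equals $\theta'$ if $G\preceq F$, and $\theta$ otherwise. So $\theta''\in\Omega$, and $\Omega$ is stable. By (a), its projection on $U$ is exactly $\mathsf{OUT}_c$.

(c) Let $\Gamma(X)$ be the set of $v\in\mathrm{cl}(X)$ such that $X\to v$ holds in the stable set. This is a closure operator. By Lemma A.4, it suffices to show that no atom $G$ leaks.

Put $X=\Gamma_G$ and take $v\in X^G\setminus A_G$. Then $v\in X\cup\partial G\subseteq\mathrm{cl}(\mathsf{key}(G))$. Let $H_1,\dots,H_m\preceq G$ be distinct atoms whose dependencies, applied in this order, derive $v$ from $X$. The region $A_{H_i}\subseteq A_G$ is disjoint from $X\cup\{v\}$. It has no source other than $H_i$, so by induction along the derivation it misses $H_1,\dots,H_{i-1}$.

Suppose that $\theta$ and $\theta'$ agree on $\mathsf{key}(G)$, and hence on $X$. For $i=1,\dots,m$, use stability to move $\theta$ to the fact $\theta'(H_i)$. Each move is possible because the two keys agree by then. No move changes $X$, $v$ or an earlier atom. The final embedding agrees with $\theta'$ on $v$, so $\theta(v)=\theta'(v)$. Thus $v\in X$, and $G$ does not leak. ∎

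### A.4 Proof of Theorem 4.2, Part 1

Take $\Omega$ from Lemma A.5(b). We first show that the rules preserve the following invariant: $\theta[B_F]\in R_F$ for all $\theta\in\Omega$ and all $F$. Call these tuples *live*.

Each fact has at most one extension. So, by stability, every tuple of $R_F$ that agrees with a member of $\Omega$ on $\mathsf{key}(F)$ is live.

Consider Rule 1 and let $\theta\in\Omega$. By induction on $i$, the set $S_i$ contains $\theta[B_{G_i}]$, and all its tuples that agree with $\theta$ on $\mathsf{key}(G_0)$ are live. Indeed, such a tuple of $S_{i+1}$ agrees on $\mathsf{key}(G_{i+1})$ with a live tuple of $S_i$. Every tuple of $S_m$ that agrees with $\theta$ on $X$ is therefore live, and it agrees with $\theta$ on $v$ by Lemma A.5(c). So $\theta[X\cup\{v\}]\in L$.

Rule 2 deletes no live tuple, by Lemma A.5(c). Rule 3 deletes none, by stability. This proves the invariant.

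Let $J$ denote the current join of the relations $R_F$. We claim that $J$ is stable at $F$ after Rule 3 has visited $F$. Let $\theta\in J$, and let $f$ be in the block of $\theta(F)$. This block was not deleted, so $f$ has an extension that survived the full reducer. Hence some $\theta'\in J$ has $\theta'(F)=f$. By Rule 2, $\theta$ and $\theta'$ agree on $\mathrm{cl}(\mathsf{key}(F))$.

Take the valuation that equals $\theta'$ on $A_F$ and $\theta$ elsewhere. By Lemma A.2(a,d), it coincides with $\theta$ or with $\theta'$ on each $B_G$. So it belongs to $J$, which proves the claim.

An atom $G$ that is visited later is not attacked by $F$. The deletion at $G$ depends only on the values of $\mathsf{key}(G)$, which is disjoint from $A_F$. Stability at $F$ is therefore preserved.

The final $J$ is stable and contains $\Omega$, so $J[U]=\mathsf{OUT}_c$. By Lemma A.5(c), the projection from $J[\mathrm{cl}(U)]$ to $J[U]$ is a bijection. The bounds on cost, time and delay now follow from (P3), (P4) and (H2). ∎

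### A.5 Proof of Lemma 5.2

We use two constructions of homogeneous families.

*Products.* Let $M$ be a finite set with at least two elements. For $s:\mathcal D\to M$, define
$$\theta_s(v)=\big(v,\ (s(D))_{D\ni v}\big),$$
and let $\mathcal H_F$ consist of all restrictions $\theta_s[e_F]$. The valuations $\theta_s$ and $\theta_t$ differ exactly on the union of the switches with $s(D)\ne t(D)$. So the family is homogeneous. Because switches are connected, the embeddings of its database are exactly the $\theta_s$.

These embeddings form a stable set. Indeed, if $\theta_t(F)$ is in the block of $\theta_s(F)$, replace $s$ by $t$ on the switches with source $F$. By Lemma A.1(a), this changes only variables of $A_F$. Hence, under (P1), *a product has a consistent answer*.

*Gluing.* Let $\mathcal H$ be homogeneous. Let $\Sigma$ be a set of values such that $\{v:\tau(v)\in\Sigma\}$ is $\mathcal D$-closed for every $\tau$ in the family. Take several copies of $\mathcal H$ that share the values in $\Sigma$ and no others. The result is homogeneous. Each required agreement set occurs within one copy, and an agreement set across copies is an intersection of two $\mathcal D$-closed sets.

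*The first non-uniform step.* Base and constant relations are uniform. Selection, projection, union and difference preserve uniformity.

Let $\alpha$ and $\beta$ be patterns over $e_F$ and $e_G$. Whether $\tau(\alpha)$ and $\tau'(\beta)$ satisfy a condition depends only on $\alpha$, $\beta$ and $C=\mathrm{agr}(\tau,\tau')$. Every $\tau$ has partners for the same sets $C$, so semijoins preserve uniformity.

A join is the union of the contributions of the triples $(\alpha,\beta,C)$ that satisfy its condition. If $C$ contains all variables of $\alpha$, or all variables of $\beta$, the contribution is $\mathcal H[\alpha\beta]$.

The first non-uniform step is therefore a join with a satisfying triple $(\alpha,\beta,C)$ in which $C$ is guarded and each of $\alpha,\beta$ has a variable outside $C$.

*Making that step large.* Take the product with $M=\{0,1\}$, and let $\theta_0$ be the valuation for $s\equiv0$. Let $\mathcal H^n$ consist of $n$ copies glued on $\{\theta_0(v):v\in C\}$. Its database has $O(n)$ facts. Two different copies of $\theta_0$ agree exactly on $C$, so the join has at least $n(n-1)$ tuples.

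An embedding into $\mathcal H^n$ becomes some $\theta_s$ when the copies are identified. Its shared values occur on the guarded set $C'=C\cap\mathrm{agr}(\theta_s,\theta_0)$, and it maps each component of $V\setminus C'$ into a single copy. So there are $O(n^r)$ possible answers, where $r$ is the maximum of $p(C')$ over guarded $C'\subseteq C$. This proves part 1.

For part 2, suppose first that all variables of $\alpha$ and $\beta$ lie in $\langle U\rangle$. Replacing $C$ by $C\cap\langle U\rangle$ changes none of the equalities tested by the join. Then $r\le1$, and the quadratic bound applies again.

Otherwise, glue $n$ copies of $\mathcal H^n$ on all values of the variables in $\langle U\rangle$. There are now $O(n^2)$ facts. The possible answers are those of $\mathcal H^n$, so there are $O(n^2)$ of them. Each of the $n(n-1)$ join tuples has an unshared value, so the join has at least $n^2(n-1)$ tuples. ∎

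### A.6 Proof of Theorem 4.2, Parts 3 and 4

We may assume (P1). In each case we choose $\mathcal D$, check the hypothesis of Lemma 5.2, and show that the last step of a rewriting is not uniform. A uniform step is empty on all homogeneous families or on none, and a product has a consistent answer. In the first two cases it is thus enough to find a homogeneous family without one.

**Case 1: (P2) fails.** Let $v\in\partial F\setminus\mathrm{cl}(\mathsf{key}(F))$. Take a switch $D\ni v$ disjoint from $\mathsf{key}(F)$. It misses $F$, since otherwise it would have source $F$ and lie in $A_F$. So $v$ is adjacent to a component $A$ of $A_F$. Put $\mathcal D=\{A,D\}$. As $A$ has no free variable, $p(C)\le1$ for every $\mathcal D$-closed $C$.

Glue two copies of a product on the values of the variables outside $A\cup D$. Every embedding maps the connected set $A\cup D$ into one copy. The $F$-facts form a single block. Recall that $v\in F^+=K_F(\mathsf{key}(F)\cup U)$.

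- If $D$ has no source, it must contain a free variable, or $v$ could not be derived. Each possible answer then identifies a copy. A repair that keeps an $F$-fact of the other copy does not return it.
- If $D$ has a source $G$, then $D$ is disjoint from $\mathsf{key}(F)\cup U$, so the derivation of $v$ uses $G$. Hence $\mathsf{vars}(G)\subseteq F^+$, and $A$ misses $G$. The $G$-facts therefore also form a single block. A repair that takes its $F$-fact and its $G$-fact from different copies has no embedding.

In both situations there is no consistent answer.

**Preparation for the other cases.** We will choose $W\subseteq V$ and let $\mathcal D$ be the set of all switches that intersect $W$. By Lemma A.1(b), $\langle X\rangle\cap W=\mathrm{cl}(X)\cap W$ for all $X$. We also use the following fact.

> (†) If $V\setminus C$ is a union of switches, then two of its variables that lie in a common edge $\mathrm{cl}(\mathsf{vars}(F))$ belong to the same component of $V\setminus C$.

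Indeed, each lies in a switch disjoint from $C$, and both switches meet $F$ by Lemma A.1(b).

If $C$ is $\mathcal D$-closed, every component of $V\setminus C$ intersects $W$. By (†), $p(C)$ is then at most the number of components of $W\setminus C$ in the primal graph of $\mathcal E(q)$.

**Case 2: (P3) fails.** By (H1), let $W$ be a chordless cycle of length at least four, or a minimal clique that lies in no edge. An edge contains at most two consecutive vertices of the cycle, or a proper subset of the clique. So $W\setminus C$ is connected in the primal graph for every guarded $C$, and $p(C)\le1$. Each $w\in W$ is outside some edge, and hence lies in a switch.

We define *legal* colorings of subsets of $W$ with colors in $\mathbb Z_m$.

- For a cycle, $m=2$. Consecutive vertices must have equal colors, except for one fixed consecutive pair, whose colors must differ.
- For a clique, $m=|W|-1$, and all colors must differ. This pigeonhole device is from [15].

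The set $W$ has no legal coloring. However, every legal coloring of a subset of $e_F\cap W$ extends to one of $e_F\cap W$.

Take the product with $M=\mathbb Z_m^W\times\{0,1\}$. Give the value $\theta_s(w)$ the color $\sum_{D\ni w}s(D)_w$. Keep in $\mathcal H_F$ only the valuations that color $e_F\cap W$ legally. Every coloring of $W$ arises from some $s$, so these sets are nonempty.

The family is homogeneous. Its agreement sets are $\mathcal D$-closed, as in any product. Let $\theta_s[e_F]\in\mathcal H_F$, and let $C\subseteq e_F\cap e_G$ be $\mathcal D$-closed. Extend the coloring of $C\cap W$ legally to $e_G\cap W$. Flip the last bit of $s(D)$ for every $D\in\mathcal D$ disjoint from $C$. For each $w\in(e_G\cap W)\setminus C$, adjust the $w$-coordinate of one such $D\ni w$ so that $w$ gets its chosen color. This gives a member of $\mathcal H_G$ with agreement set exactly $C$.

An embedding would be some $\theta_s$. The fact $\theta_s(F)$ determines $\theta_s[e_F]$, so $\theta_s$ would color every $e_F\cap W$ legally. Every constrained pair lies in one of these sets, so this would be a legal coloring of $W$. Hence there is no embedding.

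**Case 3: only (P4) fails.** Let $W$ be the path given by (H3) for $Z=\mathrm{cl}(U)$, with ends $x$ and $y$. A guarded set contains at most two vertices of $W$, and these are consecutive. A guarded subset of $\langle U\rangle$ contains at most one end and no inner vertex. So part 2 of Lemma 5.2 applies.

If the last step were uniform, the consistent answers of a product would come from the pattern that lists the free variables. Then $U\subseteq e_F$ for some $F$. This gives $x,y\in e_F\cap W\subseteq\mathrm{cl}(\mathsf{vars}(F))$, although the path has no chord. ∎

### A.7 Proof of Theorem 5.3

Let $F_1,\dots,F_k$ be the atoms, so $k\ge3$, and take $W$ as in Case 2. Each set $W_i=W\setminus\mathrm{cl}(\mathsf{vars}(F_i))$ is nonempty and connected in the primal graph. By (†), it lies in one component $D_i$ of $V\setminus\mathrm{cl}(\mathsf{vars}(F_i))$. By Lemma A.2(c), $D_i$ is a switch.

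Any two sets $W_i$ and $W_j$ intersect a common edge. By Lemma A.1(b), $D_i$ and $D_j$ therefore meet a common atom. No atom meets all the $D_i$.

*Two databases.* Fix $c\in\mathbb F_2^k$ and $n\ge2k$. An *element of class $i$* is a triple $(i,a,m)$, where $m\in[n]$ and $a\in\mathbb F_2^{[k]\setminus\{i\}}$ has coordinate sum $c_i$. Elements $(i,a,m)$ and $(j,b,m')$ of different classes are *compatible* if $a_j=b_i$.

For each atom $F$, consider every pairwise compatible choice of one element from each class $i$ such that $D_i$ meets $F$. Create an $F$-fact in which the value of $v$ consists of the name $v$ and the list of chosen elements of the classes $i$ with $v\in D_i$. There are $O(n^{k-1})$ facts. Let $\mathbf{db}^0$ use $c=0$, and let $\mathbf{db}^1$ use $c=(1,0,\dots,0)$.

The $D_i$ are connected, and any two meet a common atom. So embeddings correspond to compatible choices for all $k$ classes. Such a choice forces $\sum_i c_i=0$, and $\mathbf{db}^1$ has no embedding.

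In $\mathbf{db}^0$, every partial compatible choice extends to a full one. While two classes are missing, a free coordinate fixes the parity. The last vector is forced and has even sum.

The set of all embeddings of $\mathbf{db}^0$ is stable. If $F$ is a source of no $D_j$, its blocks are singletons. Otherwise some $D_j$ lies in $A_F$, so every $D_i$ intersects $A_F\cup\partial F$. Then $D_i$ either lies in $A_F$, or intersects $\partial F$ and hence, by (P2), $\mathsf{key}(F)$. Thus two embeddings that agree on $\mathsf{key}(F)$ agree outside $A_F$. Every fact is used by an embedding, so stability follows. By Lemma A.5(a), $q$ holds in every repair of $\mathbf{db}^0$.

*Small relations have small supports.* The *support* of a tuple is the set of elements that occur in its values. Permuting the indices $m$, separately for each pair $(i,a)$, is an automorphism of either database. A step that contains a tuple with support of size at least $k$ therefore has $\Omega(n^k)$ tuples, which is the claimed bound. Suppose that no step has such a tuple on either database. We show that the plan gives the same answer on both.

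*Related tuples.* Let $c$ be the vector of $\mathbf{db}^1$. An *$i$-shift* is a symmetric $k\times k$ matrix $\delta$ over $\mathbb F_2$ with zero diagonal whose row $\delta_j$ has sum $c_j$ for every $j\neq i$. On the classes $j\ne i$, the map $(j,a,m)\mapsto(j,a+\delta_j,m)$ is a bijection from the elements of $\mathbf{db}^0$ to those of $\mathbf{db}^1$. It preserves compatibility in both directions.

Let $\bar s$ be a sequence with fewer than $k$ distinct elements. Write $\bar s\sim\bar t$ if $\bar t$ is its image under an $i$-shift, for some class $i$ absent from $\bar s$. The empty sequences are related, by the zero matrix with $i=1$. Any other absent class $i'$ can replace $i$: flip the entries $\delta_{ii'}$ and $\delta_{i'i}$ if necessary.

If $\bar s$ has at most $k-2$ distinct elements, then for every class $j$ some class $i\ne j$ is absent. Using a suitable $i$-shift on each class $j$, we obtain:

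> (‡) If $\bar s\sim\bar t$ and $\bar s$ has at most $k-2$ distinct elements, there is a bijection $g$ between the elements of the two databases with $\bar s e\sim\bar t g(e)$ for all $e$.

Call two tuples *related* if they have the same constants, variable names and numbers in the same places, and their sequences of elements are related. We show by induction on the steps that, for related $t$ and $t'$, a step contains $t$ on $\mathbf{db}^0$ if and only if it contains $t'$ on $\mathbf{db}^1$.

This is immediate for base and constant relations, selections, unions, differences, joins and numeric functions.

For projection and grouping, iterate (‡). This gives a bijection between the extensions of $t$ and those of $t'$ that have fewer than $k$ elements, and the bijection matches related tuples. So the two groups have the same multiset of numeric parts.

For a semijoin, let $u$ be a partner of $t$. Start from the elements that $u$ shares with $t$ and their counterparts in $t'$. Use (‡) to extend them to a tuple $u'$ related to $u$. Since $n\ge2k$, an automorphism of $\mathbf{db}^1$ fixes those counterparts and moves the other elements of $u'$ away from $t'$. The resulting tuple is a partner of $t'$, since the two pairs have the same equalities and the same numbers. The converse is symmetric.

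The empty tuple is related to itself. So the plan returns the same answer on $\mathbf{db}^0$ and $\mathbf{db}^1$, a contradiction. ∎
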